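# Optimal Acceleration of Biased Stochastic Approximation with a Non-gradient Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) can find a root of a mean field $h$ that is not a gradient, provided $h$ stays within an angle $\theta<\pi/2$ of the gradient of a Lyapunov function. Existing non-convex guarantees need order $\epsilon^{-2}$ parameter updates to reach $\|h\|\le\epsilon$, even without noise. We show that, when $h$ has a Lipschitz Jacobian, the optimal number of updates is
$$\epsilon^{-\frac32-\frac{\pi}{4(\pi-\theta)}}$$
up to logarithmic factors. Acceleration is therefore possible at every angle below $\pi/2$, while the exponent $7/4$ of gradient problems is unattainable at every positive angle. The upper bound is achieved by SA with power-law momentum and restarts. The scheme never evaluates the Lyapunov function, tolerates asymptotic bias and state-dependent Markov noise, and uses $\tilde O(\epsilon^{-7/2})$ transitions of the chain. The lower bound holds for all randomized algorithms, even with exact evaluations.

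**Keywords:** biased stochastic approximation, acceleration, state-dependent Markov chain, non-convex optimization, oracle complexity

## 1. Introduction

An SA scheme (Robbins and Monro, 1951) seeks a root of a mean field $h:\mathbb R^d\to\mathbb R^d$ through the recursion
$$\eta_{n+1}=\eta_n-\gamma_{n+1}H_{\eta_n}(X_{n+1}),\qquad X_{n+1}\sim P_{\eta_n}(X_n,\cdot).\tag{1}$$
Here $h(\eta)$ is the stationary mean of $H_\eta$ under the Markov kernel $P_\eta$. In online EM and in reinforcement learning, $h$ is usually not a gradient. Karimi, Miasojedow, Moulines and Wai (2019) showed that it suffices to have a smooth, possibly non-convex function $V$ with
$$c_0+c_1\langle\nabla V,h\rangle\ge\|h\|^2,\qquad d_0+d_1\|h\|\ge\|\nabla V\|.\tag{2}$$
Their bound on $\mathbb E\|h\|^2$ is $O(c_0+\log n/\sqrt n)$. Above the bias level, accuracy $\epsilon$ thus costs $\tilde O(\epsilon^{-4})$ transitions.

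A second cost is the number of *updates*, that is, changes of $\eta$. An update may mean deploying a new policy and waiting for the chain to mix. Without noise, updates are the only cost. Mini-batches reduce the number of updates in (1) to $O(\epsilon^{-2})$. To our knowledge no better bound is available under (2); see the survey of Dieuleveut et al. (2023).

If $h=\nabla V$ and $V$ has a Lipschitz Hessian, momentum needs only $\tilde O(\epsilon^{-7/4})$ exact gradients (Carmon et al., 2017; Li and Lin, 2023). This exponent is optimal (Zhou, 2026; Zhang et al., 2026). The upper bounds rely on the symmetry of the Hessian or on an energy built from $V$. Under (2), the Jacobian of $h$ can be non-normal with complex eigenvalues, on which ordinary momentum can diverge. Moreover, $h$ does not determine $V$, so an accelerated step has to work for every admissible $V$.

We determine how much acceleration survives. The product $c_1d_1$, which affects only constants in earlier bounds, turns out to set the *exponent*, through the angle $\theta=\arccos(1/(c_1d_1))$. Our contributions are as follows.

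1. We give a scheme that needs $\tilde O(\epsilon^{-3/2-\pi/(4(\pi-\theta))})$ updates and, simultaneously, $\tilde O(\epsilon^{-7/2})$ transitions. The bounds are dimension-free and require no continuity of $\eta\mapsto P_\eta$.
2. We prove a matching lower bound on the number of updates for every $\theta\in(0,\pi/2)$. It holds for randomized algorithms that observe $h$ and $V$ exactly.

For example, the optimal exponent is $11/6$ when $c_1d_1=\sqrt2$ and $15/8$ when $c_1d_1=2$. It tends to $2$ as $c_1d_1\to\infty$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $Dh$ for the Jacobian. The positive constants $c,C$ depend only on $\theta$ and may change from line to line. The relation $u\lesssim v$ means $u\le Cv$. The symbol $\tilde O$ also hides logarithms of the problem parameters and of the failure probability. Complex powers and arguments are principal values.

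## 2. Accelerated Stochastic Approximation and Its Complexity

Before each transition, the algorithm chooses $\eta$. The chain then moves according to $P_\eta$, and $H_\eta$ is observed at the new state. We make three assumptions.

**A1.** There are $V\in C^1(\mathbb R^d)$, $\theta\in[0,\pi/2)$ and $B\ge0$ such that $V(\eta_0)-\inf V\le\Delta$ and
$$\|h(\eta)-\nabla V(\eta)\|\le\sin\theta\,\|\nabla V(\eta)\|+B\qquad\text{for all }\eta .$$

**A2.** The field $h$ is differentiable, $\|Dh\|\le L_1$, and $Dh$ is $L_2$-Lipschitz.

**A3.** There are $\sigma\ge0$ and $\tau\ge1$ such that, for all $\eta$, $x$ and $t\ge1$,
$$\|H_\eta(x)-h(\eta)\|\le\sigma,\qquad\|P_\eta^tH_\eta(x)-h(\eta)\|\le2\sigma\,2^{-t/\tau}.$$

Assumption A1 follows from (2). Suppose that $c_1d_1=1/\cos\theta>1$, and put $p=c_1\nabla V$. Then (2) gives
$$\|h-p\|^2\le\|p\|^2-\|h\|^2+2c_0\le\sin^2\theta\,\|p\|^2+2c_1d_0\|p\|+2c_0 .$$
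So A1 holds for the function $c_1V$, with $B=\sqrt{2c_0}+c_1d_0/\sin\theta$.

Some condition such as A2 is needed: if $h$ is only Lipschitz, the order $\epsilon^{-2}$ is optimal even for gradients (Carmon et al., 2020). Assumption A3 holds for bounded noise and uniformly ergodic kernels.

For a target accuracy $\epsilon$, define
$$\alpha=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1),\qquad N=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad Q=\frac{L_1}{\sqrt{L_2\epsilon}},\qquad\kappa=\frac1{\cos\theta}.$$
We assume $Q\ge1$ and set $\Lambda=\max\{\Lambda_0,\log Q\}$, where $\Lambda_0$ is a sufficiently large constant depending only on $\theta$.

**The scheme.** Measure $\eta$ in units of $\sqrt{\epsilon/L_2}$, $h$ in units of $\epsilon$, and $V$ in units of $\epsilon^{3/2}/\sqrt{L_2}$. Then $\epsilon=L_2=1$, $L_1=Q$ and $\Delta=N$. We use these units in the scheme and in all proofs. Set
$$\beta=2-\frac2\pi\Big(\theta+\frac3\Lambda\Big),\quad a=\frac1\beta,\quad\gamma=\frac1{\Lambda^3Q},\quad r=\Lambda^{-2},\quad\omega=\Lambda^{-3}.$$
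Note that $1/2\le a\le1-c$. Also $Q^a\lesssim Q^\alpha$, because $a-\alpha\lesssim1/\Lambda$.

The momentum weights $w_i$ and the symbol $s(\zeta)$ of the scheme are defined by
$$\sum_{i\ge0}w_i\zeta^i=(1-\zeta)^{1-\beta},\qquad s(\zeta)=\frac{(1-\zeta)^\beta}{\gamma\zeta}.\tag{3}$$
Let $\varphi=3\pi/4-\theta/2>\pi/2$. By Lemma 8 in Appendix A, the symbol has an inverse $\zeta(s)$ on $\{s\ne0:|\arg s|\le\varphi\}$, with values in the unit disc. Let $\Gamma_t$ be the boundary of $\{|s|\ge1/t,\ |\arg s|\le\varphi\}$, traversed from the lower ray to the upper ray. The averaging weights are the real numbers
$$m_j(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{st}\,(1-\zeta(s))\,\zeta(s)^j\,\frac{ds}{s}.\tag{4}$$

The scheme runs in epochs, starting from $\eta_0$. To *measure* $h$ at a point, it holds the parameter there and averages observations, with the batch sizes of Lemma 5. An epoch started at $x$ proceeds as follows.

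1. **Test.** Obtain a measurement $\hat b$ of $h(x)$, and put $g=\|\hat b\|$. If $g\le1/2$, return $x$. Otherwise set $T=1/(\Lambda^9g)$. If $T<\Lambda/Q$, move to $x-\hat b/(8\kappa Q)$ and end the epoch.
2. **Momentum.** Set $k=\lfloor(T/\gamma)^a\rfloor$ and $z_0=0$. For $j=0,\dots,k-1$, obtain a measurement $\hat H_j$ of $h(x+z_j)$, and set
$$z_{j+1}=z_j-\gamma\sum_{i=0}^jw_{j-i}\hat H_i.\tag{5}$$
As soon as $\|z_{j+1}\|>r$, move to $x+z_{j+1}$ and end the epoch.
3. **Averaging.** Put $y(t)=\sum_{j\le k}m_j(t)z_j$ and $T'=T/\Lambda^4$. Let $t_*$ be the first $t\in[T'/2,T']$ with $\|y'(t)\|\le g/4$, or $t_*=T'$ if there is none. Move to $x+y(t_*)$.

The weights $w_i$ decay like $i^{\beta-2}$. With $\beta=1$, recursion (5) would be plain SA, and with $\beta=2$ it would be the undamped heavy-ball method. In between, $j$ steps cover a time of order $\gamma j^\beta$ along the flow $\dot\eta=-h(\eta)$.

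Our two main results are stated in the original units.

> **Theorem 1.** Let A1–A3 hold with $B\le\epsilon\Lambda^{-3}$, and let $p\in(0,1)$. With probability at least $1-p$, the scheme returns a point with $\|h\|\le\epsilon$ after at most
> $$C\Lambda^{14}(1+N)\,Q^\alpha\ \text{ updates}\qquad\text{and}\qquad\tilde O\Big(\tau(1+N)\Big(Q^\alpha+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\ \text{ transitions}.$$

> **Theorem 2.** Let $\theta\in(0,\pi/2)$ and $N,Q\ge C$. There is a dimension $d$, polynomial in $N$ and $Q$, with the following property. For every randomized algorithm that evaluates $(h,V)$ exactly at no more than $cNQ^\alpha$ points, there is an instance satisfying A1 with $B=0$ and A2 on which its output has $\|h\|>\epsilon$ with probability at least $3/4$.
>
> The instance also satisfies (2) with $c_0=d_0=0$, $c_1=1$ and $d_1=\kappa$, and $\nabla V$ is $CL_1$-Lipschitz.

The optimal number of updates is therefore, up to logarithms,
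$$NQ^\alpha=\Delta\,L_1^{\alpha}\,L_2^{(1-\alpha)/2}\,\epsilon^{-\frac32-\frac{\pi}{4(\pi-\theta)}}.$$
The variance term in Theorem 1 has the order $\epsilon^{-7/2}$ known for stochastic gradients (Fang et al., 2019; Cutkosky and Mehta, 2020). We do not prove that this term is optimal under A3.

**Related Studies.** For linear systems, designing an iteration from a conformal map of the spectral region is classical (Eiermann et al., 1985). Azizian et al. (2020) use spectral shapes to accelerate games. The effect of a corner on polynomial inequalities goes back to Szegő (1925), and Yarotsky (2025) uses corner-shaped contours to accelerate SGD on quadratics. The weights (3) discretize a fractional integral (Lubich, 1986), and (4) is a discrete form of the subordination principle (Bazhlekova, 2000). Gannot (2022) studies relative gradient errors for strongly convex problems.

Restarting after a prescribed amount of movement follows Li and Lin (2023). Their energy argument is unavailable here. We replace it with a dissipation inequality in the sense of Willems (1972), applied along paths that the algorithm does not follow.

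For gradient fields, the lower bound $\epsilon^{-7/4}$ is due to Zhou (2026) for deterministic methods and to Zhang et al. (2026) for randomized ones. Our chain of forced linear blocks and our use of large multiplicities are close to those works, and the gates follow Carmon et al. (2020). The additional ingredient is a hidden rotation of the gradient, which makes each block harder by an amount that depends on $\theta$.

### 2.1 Convergence Analysis

The lemmas of this subsection are proved in Appendix A. The first shows that $V$ decreases along any path that approximately solves $\dot\eta=-h(\eta)$.

**Lemma 1.** Under A1, there is a continuous field $\tilde h$ with $\|\tilde h-h\|\le B$ such that, at every point and for every vector $v$,
$$2\langle\nabla V,v\rangle\le\kappa^2\|v+\tilde h\|^2-\|\tilde h\|^2.\tag{6}$$
Consequently, every $C^1$ path $\eta(\cdot)$ satisfies
$$V(\eta(t))-V(\eta(0))\le-\frac14\int_0^t\|\eta'\|^2+\kappa^2\int_0^t\big(\|\eta'+h(\eta)\|+B\big)^2.\tag{7}$$

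For an epoch started at $x$, write $b=h(x)$, $A=Dh(x)$ and $\xi_j=\hat H_j-h(x+z_j)$. Call the epoch *accurate* if
$$\|\hat b-b\|\le\omega\qquad\text{and}\qquad\Big\|\sum_{j\in I}\xi_j\Big\|\le\omega\sqrt{k|I|}\tag{8}$$
for every interval $I$ of executed momentum steps.

Lemmas 2–4 concern an accurate epoch that reaches Step 2, under the assumptions of Theorem 1. In such an epoch,
$$\tfrac12<g\le Q,\qquad\Lambda/Q\le T\le1,\qquad\Lambda^2/2\le k\le Q^a,\qquad\gamma k^\beta\le T,\qquad gT=r\Lambda^{-7}.$$

The existence of $V$ confines the spectrum of $A$ to a double sector together with a small disc:
$$\Sigma=\big\{\lambda\in\mathbb C:\ |\lambda|\le2Q,\ \text{ and }\ |\lambda|\le1/T\ \text{ or }\ |\operatorname{Re}\lambda|\ge|\lambda|\cos(\theta+1/\Lambda)\big\}.$$

**Lemma 2.** The spectrum of $A$ lies in the interior of $\Sigma$. If $F$ is holomorphic near $\Sigma$, then $\|F(A)\|\lesssim\Lambda^3\sup_\Sigma|F|$.

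The left half of $\Sigma$ contains the unstable modes, on which (5) grows. The next lemma shows that this growth is always useful.

**Lemma 3.** If the epoch ends in Step 2, then $V$ decreases by at least $1$.

If the iterates stay bounded, their weighted averages follow the flow.

**Lemma 4.** If the epoch reaches Step 3, then $y$ is $C^1$ on $(0,T']$, $y(0+)=0$, and
$$\|y'(t)+h(x+y(t))\|\lesssim\omega\,(T/t)^{a/2}\qquad(0<t\le T').$$

**Lemma 5.** For any integer $E\ge1$, the batch sizes can be chosen so that the first $E$ epochs are all accurate with probability at least $1-p$. Each epoch then uses $\tilde O(\tau(Q^\alpha+\sigma^2))$ transitions, where the hidden factor includes $\log E$.

**Proof of Theorem 1.** Take $E=\lceil C\Lambda^{14}(1+N)\rceil$ and work on the event of Lemma 5. A returned point satisfies $\|h\|\le1/2+\omega\le1$. Every other epoch is of one of four kinds.

(a) *It ends in Step 1.* Apply (7) to the segment with velocity $-\hat b$ and duration $1/(8\kappa Q)$. On this segment,
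$$\|\eta'+h\|+B\le2\omega+\frac g{8\kappa}\le\frac g{4\kappa}.$$
Since $g>Q\Lambda^{-10}$, the decrease of $V$ is at least $cg^2/Q\ge c\Lambda^{-10}$.

(b) *It ends in Step 2.* The decrease is at least $1$, by Lemma 3.

In the remaining two cases, Lemma 4 bounds the last term of (7), along $x+y(t)$ for $0<t\le t_*$, by
$$C\omega^2T=C\Lambda^{-15}/g.\tag{9}$$

(c) *It reaches Step 3, and $\|y'\|>g/4$ throughout $[T'/2,T']$.* The decrease is at least
$$\frac{g^2T'}{128}-\frac{C\Lambda^{-15}}g\ge c\Lambda^{-13}.$$

(d) *It reaches Step 3, and $\|y'(t_*)\|\le g/4$.* Lemma 4 gives $\|h(x+y(t_*))\|\le g/4+C/\Lambda$. Hence the next value of $g$ is at most $g/2$. The increase of $V$ is bounded by (9).

Consider a run of consecutive epochs of kind (d). Along it, $g$ halves each time and stays in $(1/2,Q]$. The run therefore has length $O(\Lambda)$, and it raises $V$ by $O(\Lambda^{-15})$ in total.

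Each epoch of kind (a)–(c) lowers $V$ by at least $c\Lambda^{-13}$, which is more than twice the increase over the preceding run. So there are $O(\Lambda^{13}(1+N))$ such epochs, and the scheme stops within $E$ epochs. Each epoch makes $O(Q^\alpha)$ updates. Lemma 5 gives the number of transitions. ∎

### 2.2 Lower Bound Analysis

We regard $\mathbb C^J$ as a real Euclidean space, with $\langle u,v\rangle=\operatorname{Re}\sum_i\bar u_iv_i$. Let $q\ge C$ and $\theta_0=\theta-1/\log q$. The two lemmas below are proved in Appendix B. The first gives a linear system whose solution has a component that stays hidden for $cq^\alpha$ steps.

**Lemma 6.** There are integers $k\in[cq^\alpha,q]$ and $J\le k+1$, a matrix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$ with $1\le|\lambda_i|\le5q$ and $|\arg\lambda_i|\le\theta_0$, and unit vectors $b,v\in\mathbb C^J$ such that
$$\langle v,A^lb\rangle=0\quad(0\le l<k),\qquad\delta:=\langle v,A^{-1}b\rangle\in[c,1].$$

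Write $A=US$, where $S=\operatorname{diag}(|\lambda_i|)$ and $U$ is unitary, and put $f=U^{-1}b$. Let these matrices act blockwise on $y=(y_1,\dots,y_M)\in(\mathbb C^J)^M$, and write $u_j=\langle v,y_j\rangle$.

Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,\delta/40]$ and $1$ on $[\delta/20,\infty)$, with its first three derivatives bounded by $C$. For $n\le M$, and with the convention $\psi(u_0)=1$, define
$$F(y)=-\sum_{j=1}^n\psi(u_{j-1})\big(2+\arctan\langle f,y_j\rangle\big),\qquad W(y)=\tfrac12\langle y,Sy\rangle+F(y),$$
$$h_0(y)=Ay+\chi(\|y\|/R)\,U\nabla F(y).$$
Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On the ball of radius $R$ we have $h_0=U\nabla W$.

**Lemma 7.** There are $R\in[1,C\sqrt n\log q]$ and a multiple $V_0$ of $W$, with factor in $(0,\kappa]$, such that:

1. The pair $(h_0,V_0)$ satisfies (2) with $c_0=d_0=0$, $c_1=1$ and $d_1=\kappa$.
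2. Both $h_0$ and $\nabla V_0$ are $Cq$-Lipschitz, $Dh_0$ is $C$-Lipschitz, and $V_0(0)-\inf V_0\lesssim n$.
3. $\|h_0(y)\|\ge\delta/40$ whenever $u_n<\delta/20$ or $\|y\|>2R$.

**Proof of Theorem 2.** Draw a Haar orthogonal matrix $O$ of order $d=2JM$. Give the algorithm the instance $Oh_0(O^\top\cdot)$, $V_0(O^\top\cdot)$, with $\eta_0=0$. Fix its random seed, count its output as a query, and suppose that it makes $m=nk+1$ queries $\eta_1,\dots,\eta_m$. Put $y^t=O^\top\eta_t$.

*Reduction to linear spans.* Reveal $O$ gradually on the spaces $Y_t=\operatorname{span}\{y^l,h_0(y^l):l\le t\}$. The part revealed by time $t$ determines the first $t$ answers. Given this part, $O$ is uniform among its orthogonal extensions.

The component of $y^{t+1}$ orthogonal to $Y_t$, if nonzero, therefore has a uniform direction in $Y_t^\perp$. We may generate this direction by projecting a fresh Gaussian vector. Thus there are independent standard Gaussian vectors $g^1,\dots,g^m$ with
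$$y^t\in\operatorname{span}_{\mathbb R}\{g^1,\dots,g^t,\ h_0(y^1),\dots,h_0(y^{t-1})\}.\tag{10}$$

*The Gaussian directions are nearly orthogonal to the chain.* View vectors as $J\times M$ arrays, so that $A$ multiplies row $i$ by $\lambda_i$. Let $\mathcal W$ consist of the arrays whose $i$th row lies, for every $i$, in the complex span of the $i$th rows of $g^1,\dots,g^m$. This space is $A$-invariant and contains every $g^t$.

Each row span is a uniformly random $m$-dimensional subspace of $\mathbb C^M$. Let $P$ project onto the first $n$ blocks, and let $P_{\mathcal W}$ project onto $\mathcal W$. The complex trace of $PP_{\mathcal W}$ then has mean $Jmn/M$. Put $\mu=\delta/(200R)$ and $M=\lceil4Jmn/\mu^2\rceil$. By Markov's inequality, with probability at least $3/4$,
$$\|Pw\|\le\mu\|w\|\qquad\text{for all }w\in\mathcal W.\tag{11}$$

*Each query advances by one step.* Assume (11). Set $\mathcal E_0=\{0\}$. For $t=(j-1)k+l$, with $1\le j\le n$ and $1\le l\le k$, let $\mathcal E_t$ be the sum of the first $j-1$ blocks and of the real span of $b,\dots,A^{l-1}b$ in block $j$. For $t=0$, take $j=1$.

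Let $y=e+w$ with $e\in\mathcal E_t$, $w\in\mathcal W$ and $\|y\|\le2R$. Then $\|y\|\ge\|(I-P)w\|\ge\|w\|/2$. Lemma 6 and (11) give
$$|u_i|\le4R\mu<\delta/40\qquad(j\le i\le n).$$
Hence $U\nabla F(y)$ vanishes beyond block $j$, and in block $j$ it is a real multiple of $b$. For $t<nk$, it follows that $h_0(y)\in\mathcal E_{t+1}+\mathcal W$. The same conclusion holds when $\|y\|>2R$, since then $h_0(y)=Ay$.

By (10) and induction, $y^t\in\mathcal E_{t-1}+\mathcal W$ for all $t\le m$. Lemma 7 now gives $\|h_0(y^t)\|\ge\delta/40$ for all these points, including the output. Averaging over the seed yields a fixed $O$ for which this happens with probability at least $3/4$.

*Scaling.* Replace $h_0$ by $(80/\delta)h_0(\cdot/C')$ and $V_0$ by $(80C'/\delta)V_0(\cdot/C')$. For a large constant $C'$, the Jacobian becomes $1$-Lipschitz and the residual at the output is at least $2$. Condition (2) is preserved. Take $q=cQ$ and $n=\lfloor cN\rfloor$. Then A1 and A2 hold, and $nk\ge cNQ^\alpha$. ∎

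## 3. Applications

### 3.1 Gradients Seen Through an Unknown Preconditioner

Suppose that $h(\eta)=M(\eta)\nabla V(\eta)$, where $M(\eta)$ is unknown and $\|M(\eta)-I\|\le\varsigma<1$. The existence of such an $M$ is equivalent to the inequality in A1 with $B=0$ and $\sin\theta=\varsigma$. Theorems 1 and 2 give the following.

> **Corollary 1.** Fix $\Delta,L_1,L_2$ and $\varsigma\in(0,1)$. Under A2, the optimal dimension-free number of evaluations of $h$ needed to reach $\|\nabla V\|\le\epsilon$ is, up to logarithmic factors,
> $$\epsilon^{-3/2-\pi/(4(\pi-\arcsin\varsigma))}.$$

After rescaling $V$, the upper bound covers every symmetric preconditioner with eigenvalues in a fixed interval $[m_-,m_+]\subset(0,\infty)$. In that case $\varsigma=(m_+-m_-)/(m_++m_-)$.

**Related Studies.** The mean field of online EM is a preconditioned gradient (Karimi et al., 2019, Proposition 2). Its sufficient statistics usually range over a constrained set, so applying Corollary 1 there requires an extension of the field to $\mathbb R^d$ that preserves A1 and A2.

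### 3.2 Policy Gradient with Few Policy Changes

Consider the average reward $J(\eta)$ of a softmax policy $\Pi_\eta$, $\eta\in\mathbb R^d$, in a finite Markov decision process. We use the eligibility-trace estimator of Baxter and Bartlett (2001), with discount $\nu\in[0,1)$ and zero initial trace. We assume bounded features and rewards, and uniform geometric ergodicity, as in A10–A11 of Karimi et al. (2019).

Let $K_\eta$ be the state-action transition matrix, $\upsilon_\eta$ its stationary law, $\tilde K_\eta=K_\eta-\mathbf 1\upsilon_\eta^\top$, and $\mathbf r$ the reward vector. With the sign convention of (1), the mean field is
$$h_i(\eta)=-\upsilon_\eta^\top\operatorname{Diag}(\partial_i\log\Pi_\eta)\,(I-\nu\tilde K_\eta)^{-1}\mathbf r .$$

Lemmas 5 and 6 of that paper give, for a constant $\Gamma$ and uniformly over bounded traces,
$$\|h+\nabla J\|\le(1-\nu)\Gamma,\qquad\|P_\eta^tH_\eta-h(\eta)\|=O(t\varrho^t)\quad\text{for some }\varrho<1.$$
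Thus A1 holds with $V=-J$, $\theta=0$ and $B=(1-\nu)\Gamma$. The trace is bounded, so A3 holds with constants $\sigma,\tau$ that depend on $\nu$.

It remains to check A2. Uniform ergodicity bounds $(I-\nu\tilde K_\eta)^{-1}$ uniformly in $\eta$ and $\nu\in[0,1]$. The matrix $K_\eta$ and the score $\nabla\log\Pi_\eta$ are bounded together with their derivatives, and
$$\partial_i\upsilon_\eta^\top=\upsilon_\eta^\top(\partial_iK_\eta)(I-\tilde K_\eta)^{-1}.$$
Differentiating twice shows that A2 holds with constants independent of $\nu$.

> **Corollary 2.** If $(1-\nu)\Gamma\le\epsilon\Lambda^{-3}$, then with high probability the scheme finds a policy with $\|\nabla J\|\le2\epsilon$. It uses $\tilde O(\epsilon^{-7/4})$ policy changes and $\tilde O(\tau(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2}))$ transitions of a single trajectory. The hidden constants depend on the decision process and on the features.

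**Related Studies.** Karimi et al. (2019) analyze the same estimator with a policy change at every transition, and obtain the exponent $4$ when $\sigma$ and $\tau$ are treated as constants. In episodic models, importance weights give a sample complexity of $O(\epsilon^{-3})$ (Paczolay et al., 2026). Corollary 2 uses neither resets nor importance weights.

## 4. Conclusion

For smooth non-gradient mean fields, we determined the optimal number of SA updates up to logarithmic factors. The exponent rises continuously from $7/4$ to $2$ with the angle between the mean field and the Lyapunov gradient. Power-law momentum attains it in the presence of bias and state-dependent Markov noise. We have not optimized the logarithmic factors, which are large. Constrained domains and the optimal variance term under A3 are not settled here.

## Appendix A. Analysis of the Accelerated Scheme

### A.1 Proof of Lemma 1

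Let $\tilde h$ be the projection of $h$ onto the closed ball with centre $\nabla V$ and radius $\sin\theta\,\|\nabla V\|$. This field is continuous, and $\|\tilde h-h\|\le B$. Membership of the ball is equivalent to
$$2\langle\nabla V,\tilde h\rangle\ge\|\tilde h\|^2+\kappa^{-2}\|\nabla V\|^2.$$
Subtracting this from $2\langle\nabla V,v+\tilde h\rangle\le\kappa^{-2}\|\nabla V\|^2+\kappa^2\|v+\tilde h\|^2$ gives (6).

Since $\|\tilde h\|^2\ge\frac12\|v\|^2-\|v+\tilde h\|^2$ and $\kappa\ge1$, we also have
$$\langle\nabla V,v\rangle\le-\tfrac14\|v\|^2+\kappa^2\|v+\tilde h\|^2.$$
Integrating with $v=\eta'$ gives (7). ∎

### A.2 Proof of Lemma 2

Let $v\in\mathbb C^d$ be a unit vector, and consider the closed loop $y(t)=r\operatorname{Re}(e^{it}v)$, $0\le t\le2\pi$. Along it,
$$\|\tilde h(x+y)-Ay\|\le\|b\|+r^2/2+B\le3g.$$

For real $u$, apply (6) at $x+y(t)$ to the vector $uy'(t)$. The left side integrates to zero because the loop is closed. Hence $\|\tilde h\|_{L^2}\le\kappa\|uy'+\tilde h\|_{L^2}$ along the loop. The root mean square of $\operatorname{Re}(e^{it}w)$ is $\|w\|/\sqrt2$, so
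$$\|Av\|\le\kappa\|(A+iu)v\|+Cg/r.$$
Given $\lambda\in\mathbb C$, choose $u=-\operatorname{Im}\lambda$. The triangle inequality and $g/r=1/(\Lambda^7T)$ give
$$(1+\kappa)\|(A-\lambda)v\|\ge|\lambda|-\kappa|\operatorname{Re}\lambda|-\frac{C}{\Lambda^7T}.$$

Suppose that $|\lambda|\ge1/T$ and $|\operatorname{Re}\lambda|\le|\lambda|\cos(\theta+1/\Lambda)$. Since $\kappa\cos(\theta+1/\Lambda)\le\cos(1/\Lambda)$, the right side is at least $c|\lambda|/\Lambda^2$. If instead $|\lambda|\ge2Q$, then $\|(A-\lambda)v\|\ge|\lambda|/2$.

Thus $\|(A-\lambda)^{-1}\|\lesssim\Lambda^2/|\lambda|$ outside the interior of $\Sigma$. Finally,
$$\int_{\partial\Sigma}\frac{|d\lambda|}{|\lambda|}\lesssim1+\log(2QT)\lesssim\Lambda,$$
and Cauchy's formula for $F(A)$ completes the proof. ∎

### A.3 Two Scalar Estimates

Let $\Sigma_+=\{\lambda:|\lambda|\le2Q,\ |\arg\lambda|\le\theta+1/\Lambda\}$.

**Lemma 8.** The symbol (3) has the following properties.

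1. For any $\beta\in(1,2)$, $\gamma>0$ and $|\zeta|=1$, we have $|s(\zeta)|\le4/\gamma$, and either $s(\zeta)=0$ or $|\arg s(\zeta)|\ge\beta\pi/2$.
2. With the parameters of the scheme, each $s\ne0$ with $|\arg s|<\beta\pi/2$ has a unique preimage $\zeta(s)$ in the open unit disc. It is holomorphic in $s$. If $|\arg s|\le\varphi$, then $1-|\zeta(s)|\ge c|1-\zeta(s)|$.
3. With the same parameters, for $\lambda\in\Sigma_+$ and $0<|\zeta|\le1$,
$$|s(\zeta)+\lambda|\ge\frac c\Lambda\big(|s(\zeta)|+|\lambda|\big).\tag{12}$$

*Proof.* (1) The bound on $|s|$ is immediate. For $\zeta=e^{it}$ with $0<t\le\pi$, an argument of $s(\zeta)$ is $\beta(t-\pi)/2-t$, which lies in $[-\pi,-\beta\pi/2]$. Conjugation covers negative $t$.

(2) By part 1, the function $(1-\zeta)^\beta-\gamma s\zeta$ has no zero on the unit circle. By Rouché's theorem, its number of zeros in the disc is constant on the sector, and it equals one when $s>4/\gamma$. The zero is simple, so it is holomorphic in $s$.

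Now let $|\arg s|\le\varphi$, and note that $\varphi\le\beta\pi/2-c$. If $|1-\zeta|$ is below a small constant, then
$$|\arg(1-\zeta)|\le\frac{\varphi+|\arg\zeta|}\beta\le\frac\pi2-c.$$
In that case $1-|\zeta|^2=2\operatorname{Re}(1-\zeta)-|1-\zeta|^2\ge c|1-\zeta|$. Away from $\zeta=0$ and $\zeta=1$, the function $s/|s|$ does not depend on $\gamma$ and is uniformly continuous in $(\zeta,\beta)$. Part 1 then forces $1-|\zeta|\ge c$ in the remaining case.

(3) The claim is clear if $|s|\ge2|\lambda|$ or $s=0$. Otherwise $|1-\zeta|^\beta\le4\gamma Q=4\Lambda^{-3}$, so $|\arg\zeta|\le1/\Lambda$. It follows that
$$|\arg s|\le\frac{\beta\pi}2+\frac1\Lambda=\pi-\theta-\frac2\Lambda.$$
The angle between $s$ and $\lambda$ is thus at most $\pi-1/\Lambda$, which gives (12). ∎

Define polynomials $G_n$ by
$$\sum_{n\ge0}G_n(\lambda)\zeta^n=\frac1{s(\zeta)+\lambda}=\frac{\gamma\zeta}{(1-\zeta)^\beta+\gamma\lambda\zeta}.$$
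Put $\mathcal G(\lambda)=1$ on $\Sigma_+$, and $\mathcal G(\lambda)=\exp(4(T|\lambda|)^a)$ elsewhere.

**Lemma 9.** For $\lambda\in\Sigma$ and $1\le n\le k$,
$$n|G_n(\lambda)|+n^2|G_n(\lambda)-G_{n-1}(\lambda)|\lesssim\Lambda^3\,\mathcal G(\lambda)\min\{\gamma n^\beta,1/|\lambda|\}.$$

*Proof.* Since $G_0=0$ and $G_1=\gamma$, we may assume $n\ge2$. Set $\varrho=1-1/n$ if $\lambda\in\Sigma_+$, and $\varrho=1-\max\{1/n,(2\gamma|\lambda|)^a\}$ otherwise. Then $\varrho\ge1/2$. Moreover $\varrho^{-n}\le e^{2n(1-\varrho)}\lesssim\mathcal G(\lambda)$, because $n\le(T/\gamma)^a$.

In the second case, $|s(\zeta)|\ge2|\lambda|$ for $0<|\zeta|\le\varrho$. So (12) holds on this disc in both cases, and $\phi=1/(s+\lambda)$ is holomorphic there.

On the circle $|\zeta|=\varrho$ we have $|s'|\lesssim|s|/|1-\zeta|$ and $|s''|\lesssim|s|/|1-\zeta|^2$. Therefore
$$|\phi'|+|((1-\zeta)\phi)''|\lesssim\frac{\Lambda^3|s|}{|1-\zeta|\,(|s|+|\lambda|)^2}.$$
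For $\zeta=\varrho e^{it}$ with $|t|\le\pi$, the quantity $|1-\zeta|$ is comparable to $u=1-\varrho+|t|\ge1/n$, and $|s|$ is comparable to $v=u^\beta/\gamma$. The integral of the right side over $t$ is thus at most
$$C\Lambda^3\int_{1/(\gamma n^\beta)}^\infty\frac{dv}{(v+|\lambda|)^2}\lesssim\Lambda^3\min\{\gamma n^\beta,1/|\lambda|\}.$$
Cauchy's estimates for the coefficients of $\phi'$ and $((1-\zeta)\phi)''$ finish the proof. ∎

### A.4 Proof of Lemma 3

Put $f_i=\hat H_i-Az_i$. Before the exit, $f_i=b+e_i+\xi_i$ with $\|e_i\|\le r^2/2$. By (8),
$$\Big\|\sum_{i\in I}f_i\Big\|\le3g\sqrt{k|I|}.\tag{13}$$
In terms of generating series, and up to the last executed step, (5) reads
$$(s(\zeta)+A)\sum_iz_i\zeta^i=-\sum_if_i\zeta^i.\tag{14}$$

Let $z_j$ be the first iterate with $\|z_j\|>r$. The non-constant coefficients of $(1-\zeta)^\beta$ have absolute sum $2\beta-1\le3$. Using $\gamma\sqrt k\le T$, we get
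$$\|z_j\|\le3r+\gamma\big(Qr+3g\sqrt k\big)\le5r.$$

We join $0$ to $z_j$ by the real path
$$y(t)=\frac{\sinh(tA)}{\sinh(TA)}\,z_j,\qquad0\le t\le T.$$
The quotient denotes a function of $A$ that is holomorphic near $\Sigma$; its singularity at $0$ is removable. The path satisfies
$$y'+Ay=D_t(A)z_j,\qquad D_t(\lambda)=\frac{\lambda e^{t\lambda}}{\sinh(T\lambda)}.$$

On the part of $\Sigma$ where $|\lambda|\ge1/T$, we have $|\sinh(T\lambda)|\ge ce^{T|\operatorname{Re}\lambda|}$. Hence $|\sinh(t\lambda)/\sinh(T\lambda)|\lesssim1$ on $\Sigma$, and Lemma 2 gives $\|y(t)\|\lesssim\Lambda^3r$. Similarly, for $\lambda\in\Sigma$,
$$|D_t(\lambda)|\lesssim\begin{cases}1/T,&|\lambda|\le1/T,\\ |\lambda|e^{-c(T-t)|\lambda|},&|\lambda|>1/T,\ \operatorname{Re}\lambda>0,\\ |\lambda|e^{-cT|\lambda|},&|\lambda|>1/T,\ \operatorname{Re}\lambda<0.\end{cases}$$
In the last case the exponential absorbs the growth factor $\mathcal G(\lambda)$, because $a\le1-c$. This is why unstable modes contribute little to $y'+Ay$, however large they are in $z_j$.

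Fix $t<T$ and put $u=\gamma/(T-t)$. In all three cases, for $n\le k$,
$$|D_t(\lambda)|\,\mathcal G(\lambda)\min\{\gamma n^\beta,1/|\lambda|\}\lesssim\min\{un^\beta,1\}.\tag{15}$$

By (14), $z_j=-\sum_{n=1}^jG_n(A)f_{j-n}$. With $S_n=f_{j-1}+\dots+f_{j-n}$, summation by parts gives
$$z_j=-G_j(A)S_j+\sum_{n=1}^{j-1}(G_{n+1}-G_n)(A)\,S_n.$$
Combining (13), (15) and Lemmas 2 and 9, we obtain
$$\|D_t(A)z_j\|\lesssim\Lambda^6g\sqrt k\,\Big(j^{-1/2}\min\{uj^\beta,1\}+\sum_{n\ge1}n^{-3/2}\min\{un^\beta,1\}\Big).$$
Splitting at $n=u^{-a}$ shows that the bracket is $O(u^{a/2})$. Since $k\le(T/\gamma)^a$,
$$\|D_t(A)z_j\|\lesssim\Lambda^6g\Big(\frac T{T-t}\Big)^{a/2}.$$

We also have $\|h(x+y)-Ay\|+B\le\|b\|+C\Lambda^6r^2+B\lesssim\Lambda^6g$. By Cauchy–Schwarz, $\int_0^T\|y'\|^2\ge r^2/T$. Therefore (7) gives
$$V(x+z_j)-V(x)\le-\frac{r^2}{4T}+C\Lambda^{12}g^2T=-\frac{r^2}T\Big(\frac14-\frac C{\Lambda^2}\Big).$$
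As $r^2/T=\Lambda^5g$, the right side is at most $-1$. ∎

### A.5 Proof of Lemma 4

Let $Z(\zeta)=\sum_{j\le k}z_j\zeta^j$. Since $z_0=0$, we can define coefficients $\tilde f_j$ by
$$\sum_{j\ge0}\tilde f_j\zeta^j=-(s(\zeta)+A)Z(\zeta).$$
By (14), $\tilde f_j=b+e_j+\xi_j$ for $j<k$, with $\|e_j\|\le r^2/2$. For $j\ge k$ we have $\|\tilde f_j\|\lesssim r/\gamma$, because all iterates have norm at most $r$. In particular $\|\tilde f_j-b\|\lesssim\Lambda^3Q$ for these $j$.

Write $\zeta=\zeta(s)$. By (4),
$$y(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{st}(1-\zeta)Z(\zeta)\,\frac{ds}s.$$
Because $\varphi>\pi/2$,
$$\int_{\Gamma_t}|e^{st}|\,|ts|^{u}\,\frac{|ds|}{|s|}\lesssim1\qquad(0\le u\le1).\tag{16}$$

Lemma 8 gives $\|(1-\zeta)Z(\zeta)\|\lesssim r|\zeta|$. Moreover $|\zeta|\le\min\{1,4/(\gamma|s|)\}$. Hence $\|y(t)\|\lesssim r$ and $y(0+)=0$.

By Cauchy's theorem, the contour can be held fixed while $t$ varies. So $y$ is $C^1$, and we may differentiate under the integral. Using $\frac1{2\pi i}\int_{\Gamma_t}e^{st}\,ds/s=1$, we obtain
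$$y'+Ay+b=-\frac1{2\pi i}\int_{\Gamma_t}e^{st}\,\mathcal R(\zeta)\,\frac{ds}s,\qquad\mathcal R(\zeta)=(1-\zeta)\sum_{j\ge0}(\tilde f_j-b)\zeta^j.\tag{17}$$
We bound the three parts of $\mathcal R$ on $\Gamma_t$, using $1-|\zeta|\ge c|1-\zeta|$ and $|1-\zeta|^\beta=\gamma|s||\zeta|$.

*Linearization.* The terms $e_j$ contribute $O(r^2)$.

*Noise.* Let $\Xi_j=\sum_{i\le\min\{j,k-1\}}\xi_i$. By (8), $\|\Xi_j\|\le\omega\sqrt{k(j+1)}$. The terms $\xi_j$ therefore contribute
$$\Big\|(1-\zeta)^2\sum_{j\ge0}\Xi_j\zeta^j\Big\|\lesssim\omega\sqrt{k|1-\zeta|}\le\omega\,(T|s|)^{a/2}.$$

*Truncation.* The terms with $j\ge k$ contribute $O(\Lambda^3Qe^{-ck|1-\zeta|})$. If $|\zeta|\le1/2$, then $k|1-\zeta|\ge\Lambda^2/4$. Otherwise $k|1-\zeta|\ge(T|s|)^a/4\ge\Lambda^2/4$, since $|s|\ge1/T'$. As $Q\le e^\Lambda$, the contribution is $O(\omega)$.

Thus $\|\mathcal R\|\lesssim\omega(T|s|)^{a/2}$ on $\Gamma_t$. By (16) and (17), $\|y'+Ay+b\|\lesssim\omega(T/t)^{a/2}$. Finally, $\|h(x+y)-b-Ay\|\lesssim r^2\le\omega$. ∎

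### A.6 Proof of Lemma 5

Set
$$\tau'=\lceil\tau\log_2(2+4\sigma/\omega)\rceil,\qquad\Lambda'=\log(4EQ^2/p),\qquad m=1+\Big\lfloor\frac{32\sigma^2\Lambda'}{\omega^2k}\Big\rfloor.$$
A measurement holds the parameter fixed for $m\tau'$ transitions and averages every $\tau'$th observation. For $\hat b$, use $k=1$ in the definition of $m$.

By A3, the error of each retained observation is the sum of a conditional bias of norm at most $\omega/2$ and a martingale difference of norm at most $2\sigma$. We set both to zero after the epoch has ended. The value of $k$ is known before Step 2 begins, so we may condition on it.

Over an interval $I$, the biases contribute at most $\omega|I|/2\le\omega\sqrt{k|I|}/2$ to the sum in (8). For the remaining part we use Theorem 3.5 of Pinelis (1994): Hilbert-space martingale differences with $\|d_i\|\le a_i$ satisfy
$$\mathbb P\Big(\Big\|\sum_id_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ia_i^2}\Big).$$
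Here there are $m|I|$ differences, each with $a_i=2\sigma/m$. Taking $u=\omega\sqrt{k|I|}/2$ bounds the failure probability by $2e^{-\Lambda'}$. The same bound holds for $\hat b$.

Each epoch has at most $1+k^2\le2Q^2$ such events. A union bound over $E$ epochs gives total failure probability at most $p$. Each epoch uses $O(\tau'(Q^\alpha+\sigma^2\Lambda^6\Lambda'))$ transitions. ∎

## Appendix B. Analysis of the Hard Instance

### B.1 Proof of Lemma 6

In this proof, the symbol (3) is taken with $\beta=2-2\theta_0/\pi$ and $\gamma=1/q$. Set $k=\lfloor q^{1/\beta}/2\rfloor$. Since $1/\beta\ge\alpha-C/\log q$, we have $k\ge cq^\alpha$. Let
$$\mathcal K=\{1-s(\zeta):|\zeta|=1\}.$$
By part 1 of Lemma 8, every $\lambda\in\mathcal K$ satisfies $1\le|\lambda|\le5q$ and $|\arg\lambda|\le\theta_0$.

Let $p_*$ be a best uniform approximation to $1/\lambda$ on $\mathcal K$ among real polynomials of degree less than $k$. Put $e(\lambda)=1/\lambda-p_*(\lambda)$ and $\delta=\max_{\mathcal K}|e|$. Clearly $\delta\le1$.

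*The error is bounded below.* On the punctured closed unit disc we have $|s+2|\ge c(|s|+2)$. This is clear when $|s|\ge4$ or $s=0$. Otherwise $|1-\zeta|^\beta\le4/q$, so $|\arg s|\le\pi-\theta_0/2$ for large $q$, and the bound follows.

Put $P(\lambda)=1-\lambda p_*(\lambda)$, a polynomial of degree at most $k$. The function
$$\Phi(\zeta)=\frac{\zeta^k\,P(1-s(\zeta))}{s(\zeta)+2}$$
extends holomorphically to the open unit disc and continuously to its closure. On the unit circle,
$$|\Phi|\le\delta\,\frac{|1-s|}{|s+2|}\lesssim\delta.$$

Choose $\zeta_0\in(0,1)$ with $s(\zeta_0)=1$. Then $1-\zeta_0\le q^{-1/\beta}$, so $\zeta_0^k\ge1/2$. As $P(0)=1$, we get $\Phi(\zeta_0)\ge1/6$. The maximum principle yields $\delta\ge c$.

*Construction of the vectors.* Consider the vectors
$$\Big(\operatorname{Re}\big(\overline{e(\lambda)}\,\lambda^l\big)\Big)_{0\le l<k}\in\mathbb R^k,\qquad\lambda\in\mathcal K,\ |e(\lambda)|=\delta.$$
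Their convex hull contains $0$. Otherwise, separation would give a real polynomial $p$ of degree less than $k$ with $\operatorname{Re}(\bar ep)>0$ on this extremal set. Then $p_*+tp$ would be a better approximation for small $t>0$.

By Carathéodory's theorem, there are $J\le k+1$ extremal points $\lambda_i$ and probability weights $\pi_i$ such that
$$\sum_i\pi_i\operatorname{Re}\big(\overline{e(\lambda_i)}\,\lambda_i^l\big)=0\qquad(0\le l<k).$$
Set $b_i=\sqrt{\pi_i}$ and $v_i=\sqrt{\pi_i}\,e(\lambda_i)/\delta$. These are unit vectors, and $\langle v,A^lb\rangle=0$ for $l<k$. Finally,
$$\langle v,A^{-1}b\rangle=\langle v,e(A)b\rangle=\delta.$$
∎

### B.2 Proof of Lemma 7

The summands of $F$ have derivatives of order up to three bounded by $C$, and each block appears in at most two summands. Hence $-4n\le F\le0$ and $\|\nabla F\|\lesssim\sqrt n$. For the same reason, the second and third derivatives of $F$ have operator norm $O(1)$. Part 2 follows for any $R\ge\sqrt n$.

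*Part 1.* Let $\iota=c/\log q\le1/2$ and $R=C\sqrt n/\iota$. Inside the ball of radius $R$ we have $h_0=U\nabla W$. Outside it, $\|\nabla W\|\ge\|y\|-\|\nabla F\|$. Therefore, everywhere,
$$\|h_0-U\nabla W\|\le\iota\|\nabla W\|.$$
Since $\langle z,Uz\rangle\ge\cos\theta_0\,\|z\|^2$ for all $z$,
$$\langle\nabla W,h_0\rangle\ge(\cos\theta_0-\iota)\|\nabla W\|^2,\qquad(1-\iota)\|\nabla W\|\le\|h_0\|\le(1+\iota)\|\nabla W\|.$$

Take $V_0=\kappa(1-\iota)W$. Then $\|\nabla V_0\|\le\kappa\|h_0\|$. Moreover $\langle\nabla V_0,h_0\rangle\ge\|h_0\|^2$ as soon as
$$(1-\iota)(\cos\theta_0-\iota)\ge(1+\iota)^2\cos\theta.$$
This holds when the constant in $\iota$ is small enough, because $\cos\theta_0-\cos\theta\ge\sin(\theta/2)/\log q$.

*Part 3.* If $\|y\|>2R$, then $\|h_0(y)\|=\|Ay\|\ge2R\ge\delta/40$.

Suppose now that $u_n<\delta/20$, and let $j\ge1$ be the first index with $u_j<\delta/20$. Then $\psi(u_{j-1})=1$. With $w=\langle f,y_j\rangle$, the $j$th block of the gradient is
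$$\nabla_jW=Sy_j-\frac f{1+w^2}-t\,v\qquad\text{for some }t\ge0.$$
We have $\langle v,S^{-1}f\rangle=\delta$ and $\langle f,S^{-1}f\rangle\le1$. By Cauchy–Schwarz, $\langle v,S^{-1}v\rangle\ge\delta^2$.

Assume for contradiction that $\|\nabla_jW\|\le\delta/20$. Apply $S^{-1}$ and take the inner product with $v$. This gives
$$\frac\delta{1+w^2}+t\delta^2\le u_j+\frac\delta{20}<\frac\delta{10}.$$
Hence $|w|>3$ and $t\delta<1/10$. Taking the inner product with $f$ instead gives $|w|\le1+t\delta+\delta/20<2$, a contradiction.

So $\|\nabla W\|>\delta/20$, and $\|h_0\|\ge(1-\iota)\delta/20\ge\delta/40$. ∎
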